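\documentclass{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\KS}{C}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Ext}{Ext}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kolmogorov Extraction When Dependency Varies with the Space Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Known Kolmogorov extractors lose as many bits as their two inputs have in common. For space-bounded complexity this dependency changes with the bound. We show that it may oscillate, and that the loss is governed by its minimum over the current and all larger bounds at which neither string determines the other. Given an extractor and an evolution of complexities, both computable in space $s\ge n^2$, we construct a pair that has this evolution above $s$ and on which strong extraction loses that minimum at every level. For unconditional extraction we prove the same at the lowest level, if the complexity of the inputs is sufficiently far below their length. Up to $O(\log n)$, these bounds are attained by a new table when $s$ is exponential, and for a restricted range of parameters by a polynomial-time function when $s$ is polynomial. The table also improves Zimand's theorem for plain complexity: it extracts the whole joint complexity of any two strings that become independent, and keep logarithmic complexity, given some unknown third string of polynomial length.
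\end{abstract}

\section{Introduction}
A Kolmogorov extractor receives two strings that contain some randomness and returns a string that is almost incompressible. The notion comes from Fortnow et al.~\cite{FHPVW}, and its relation to statistical extractors was clarified in~\cite{HPV}. Zimand~\cite{zimand09,zimand10} proved that two $n$-bit strings of complexity $k$ and dependency (mutual information) $\delta<k$ yield $m\approx2k$ bits of complexity about $m-\delta$. They also yield $m\approx k$ bits that keep complexity about $m-\delta$ given either input; such extraction is called \emph{strong}. He showed in~\cite{zimand10} that on some pairs the loss of $\delta$ bits is unavoidable.

Musatov~\cite{musatov} transferred the positive results to space-bounded complexity. He noted that dependency is then not monotone in the space bound, and imposed his hypothesis at two nearby bounds $s$ and $\mu s$. Bauwens, G\'acs, Romashchenko and Shen~\cite{BGRS} later asked whether two strings can really be independent at one bound, dependent at a larger one, independent again, and so on. If they can, it is unclear which of these dependencies an extractor has to pay for.

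We answer both questions. The complexities of a pair may follow any efficiently described trajectory along which none of them increases. The dependency that has to be paid for is the \emph{least} one that the pair reaches, from the current bound upwards, before one string becomes a function of the other. Our lower bound holds from quadratic space on, for every extractor that has less space than the programs describing its output. For strong extraction a single pair witnesses it at all levels at once.

That nothing more has to be paid is less expected. Two strings may share almost all their information at the bound $s$, and become independent only at a much larger bound where just $O(\log n)$ bits are left of each. We show that these few bits suffice to extract \emph{all} the complexity that the pair has at the bound $s$. For plain complexity, we get one computable function $F$ with
\[
\KS(F(x,y))\ge\min\{\KS(x,y),\;m-I(x:y\mid z)\}-O(\log n)
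\]
for every $z$ of polynomial length such that $\KS(x\mid y,z)$ and $\KS(y\mid x,z)$ exceed a suitable multiple of $\log n$. The function does not see $z$. Zimand's theorem is the case of empty $z$. Sources that are independent given a common variable have been studied in the statistical setting~\cite{BGM}. The usual argument fixes that variable, and here it would give $\KS(x,y\mid z)$ in place of $\KS(x,y)$.

Like Zimand's tables, ours is found in exponential space. For polynomial space bounds we match the lower bound only when the output is shorter than the complexity of one input and the least dependency is small. The remaining polynomial-space cases stay open.

Section~\ref{pre} contains definitions and the results we quote. In Sect.~\ref{main} we state the theorems, explain the ideas, and prove first the lower bound and then the upper bounds.

\section{Preliminaries}\label{pre}
\subsection{Kolmogorov complexity}
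We write $\KS^s(x\mid y)$ for the length of a shortest program that maps $y$ to $x$ in space $s$. The underlying universal machine simulates any other one with a constant factor in space and a constant addition to the program. Plain complexity is $\KS=\KS^\infty$.

Throughout, $n$ is large, $x$ and $y$ have length $n$, and $m\le2n$. All finite space bounds lie between $n^2$ and $2^{O(n^2)}$. Let $\bar s$ be $s$ rounded up to a power of two ($\bar s=\infty$ for $s=\infty$). It has a description of $O(\log n)$ bits. For finite $s$ and strings of length $O(n)$, the value of $\KS^{\bar s}$ is computable in space $O(s)$.

We use symmetry of information: $\KS(x,y)=\KS(x)+\KS(y\mid x)$ up to a term logarithmic in the lengths. In side remarks we also use its space-bounded form~\cite{longpre,BGRS}:
\begin{equation}\label{chain}
\KS^{O(s)}(x)+\KS^{O(s)}(y\mid x)\le\KS^s(x,y)+O(\log n).
\end{equation}

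\subsection{Trajectories}
A pair has \emph{profile} $(a,b,c)$ at the bound $t$ if, up to $O(\log n)$,
\begin{gather*}
\KS^t(x\mid y)=a,\qquad \KS^t(y\mid x)=b,\\
\KS^t(x)=a+c,\qquad \KS^t(y)=b+c,\qquad \KS^t(x,y)=a+b+c.
\end{gather*}
So $c$ is the dependency. By~(\ref{chain}), the five complexities have this form whenever they are stable under multiplying $t$ by a large constant.

A \emph{trajectory} is a sequence of $r=O(n)$ triples $(a_j,b_j,c_j)$ of nonnegative integers such that $a_j$, $b_j$, $a_j+c_j$ and $b_j+c_j$ are at most $n$ and do not increase with $j$. Put $h_j=a_j+b_j+c_j$. Given a bound $s$ and constants $\mu,\nu$, let $s_j=\nu^js$. A pair \emph{follows} the trajectory if it has profile $(a_j,b_j,c_j)$ at all bounds in $[s_j,\mu s_j]$ for $j=1,\dots,r$, and keeps the last profile at all larger bounds, including $\infty$.

Level $j$ is \emph{live} if $a_j>0$ and $b_j>0$, and \emph{dead} otherwise. The live levels are $1,\dots,\rho$ for some $\rho\ge0$. The quantity that governs the loss is
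\[
d_j=\min\bigl(\{m\}\cup\{c_i\mid j\le i\le\rho\}\bigr).
\]

\subsection{Tables and hashing}
As in~\cite{musatov,zimand10}, a function $f\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^m$ is viewed as a \emph{table}. A pair $(x,y)$ is a \emph{cell}, $f(x,y)$ is its \emph{colour}, and a set of colours is a \emph{palette}.

An ordered set of size $2^l$ is identified with the field of that size. A random map $t\mapsto\theta t+\theta'$ has uniform, pairwise independent values. If $\theta\ne0$ is imposed, it is a \emph{random affine bijection}, which sends two distinct points to a uniformly distributed pair of distinct points.

\subsection{Explicit extractors}
Let $U$ denote an independent uniform string. A function $\Ext$ is a \emph{seeded $(k,\eps)$-extractor} if $\Ext(X,U)$ is $\eps$-close to uniform for every $n$-bit $X$ of min-entropy at least $k$. A function $T$ is a \emph{strong two-source $(k,\eps)$-extractor} if $(X,T(X,Y))$ is $\eps$-close to $(X,U)$ for all independent $n$-bit $X,Y$ of min-entropy at least $k$. The following facts are needed only for Theorem~\ref{polytime}.

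\begin{theorem}\label{explicit}
The following can be computed in polynomial time.
\begin{enumerate}
\item \textup{\cite{RRV}} A seeded $(k,\eps)$-extractor with $k$ output bits and a seed of length $O(\log^3n\log(1/\eps))$, for any $k\le n$ and $\eps\le1/2$.
\item \textup{\cite[Theorem 1.3]{li15}} A strong two-source $(k,n^{-\Omega(1)})$-extractor with $k^{\Omega(1)}$ output bits, for $k$ above a fixed power of $\log n$.
\item \textup{\cite[Theorem 1.7, Remark 1.8]{li26}} For any constant $\gamma\in(0,1)$, a strong two-source $(\gamma n,\eps)$-extractor with $\gamma n-O(\log(1/\eps))$ output bits, for $2^{-\gamma'n}\le\eps\le1/4$, where $\gamma'>0$ depends on $\gamma$.
\end{enumerate}
\end{theorem}

\section{Main result}\label{main}
\subsection{Overview}
In~\cite{musatov} the extractor may use space $O(s)$, while its output is measured at the bound $s$. Under this convention no loss can be forced. Indeed, in space $O(s)$ one can find the first $w\in\{0,1\}^m$ for which $\KS^{\bar s}(w)$, $\KS^{\bar s}(w\mid x)$ and $\KS^{\bar s}(w\mid y)$ are all at least $m-2$, whatever the inputs are. A lower bound must therefore measure the output above the space of the extractor. A constant factor above turns out to be enough.

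\begin{theorem}\label{lower}
Let a table $f$ and a trajectory be computable, uniformly in $n$, in space $s=s(n)\ge n^2$. For every constant $\mu\ge1$ and every sufficiently large integer constant $\nu$ the following holds.
\begin{enumerate}
\item[\textup{(a)}] Some pair follows the trajectory and satisfies, at every live level $j$,
\[
\KS^{s_j}(f(x,y)\mid x)\le\min\{b_j,\;m-d_j\}+O(\log n).
\]
At every level, live or dead, the smaller of $\KS^{s_j}(f(x,y)\mid x)$ and $\KS^{s_j}(f(x,y)\mid y)$ is at most $\min\{a_j,b_j,m-d_j\}+O(\log n)$.
\item[\textup{(b)}] If $a_1+c_1$ and $b_1+c_1$ are at most $n-2d_1-3\log n$, then some pair follows the trajectory and satisfies
\[
\KS^{s_1}(f(x,y))\le\min\{h_1,\;m-d_1\}+O(\log n).
\]
\end{enumerate}
\end{theorem}

In particular, the trajectory
\[
(k,k,0),\ (k-t,k-t,t),\ (k-t,k-t,0),\ (k-2t,k-2t,t),\ \dots
\]
gives the oscillation asked about in~\cite{BGRS}.

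In the matching construction $w$ stands for any one of three conditions: the empty string, $x$, or $y$.

\begin{theorem}\label{upper}
There are constants $K,\mu$ and tables $F=F_{n,m}$, computable in space $2^{Kn}$, with the following properties for all $x,y$ and all integers $\delta\ge0$.
\begin{enumerate}
\item[\textup{(a)}] Let $z$ be any string and $\ell=\log(n+|z|)$. If $\KS(x\mid z)$ and $\KS(y\mid z)$ are at least $\delta+K\ell$, and $\KS(x,y\mid z)\ge\KS(x\mid z)+\KS(y\mid z)-\delta$, then
\[
\KS(F(x,y)\mid w)\ge\min\{\KS(x,y\mid w),\;m-\delta\}-O(\ell).
\]
\item[\textup{(b)}] Let $2^{Kn}\le s\le S\le\infty$ with $s$ finite. If $\KS^S(x)$ and $\KS^S(y)$ are at least $\delta+K\log n$, and
\begin{equation}\label{indep}
\KS^{\mu S}(x,y)\ge\KS^S(x)+\KS^S(y)-\delta,
\end{equation}
then
\[
\KS^s(F(x,y)\mid w)\ge\min\{\KS^{\mu s}(x,y\mid w),\;m-\delta\}-O(\log n).
\]
\end{enumerate}
\end{theorem}

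Condition~(\ref{indep}) is the hypothesis of~\cite{musatov}, now allowed to hold at any bound $S\ge s$.

\begin{corollary}
Let $s\ge2^{Kn}$, let $\mu$ and then $\nu$ be large, and let every nonzero $a_j,b_j$ be $\omega(\log n)$. Then $F$ attains all the bounds of Theorem~\ref{lower}, up to $O(\log n)$, on every pair that follows the trajectory.
\end{corollary}
\begin{proof}
If $d_j=m$, there is nothing to prove at level $j$. Otherwise $d_j=c_i$ for a live level $i\ge j$. Apply Theorem~\ref{upper}(b) to the bounds $s_j\le s_i$ with $\delta=c_i+O(\log n)$. \qed
\end{proof}

For shorter outputs the same loss is achieved efficiently.

\begin{theorem}\label{polytime}
Take either $\Delta=\gamma\log n$ for a constant $\gamma$, with $k$ a sufficiently large power of $\log n$, or $\Delta=n/\log^4n$, with $k=\gamma n$ for a constant $\gamma\in(0,1)$. There are constants $K,\mu$ and polynomial-time tables $f=f_{n,m}$, $m\le n$, with the following property. Let $n^K\le s\le S\le\infty$ with $s$ finite. If $\KS^S(x),\KS^S(y)\ge k$, condition~\textup{(\ref{indep})} holds with an integer $0\le\delta\le\Delta$, and $\KS^{\mu s}(x)\ge m+K\log n$, then
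\[
\KS^s(f(x,y))\ge m-\delta-O(\log n).
\]
\end{theorem}

\subsection{Proof idea}
A trajectory is easy to imitate with linear forms. Start with two random strings $u,v$. Revealing $u_i\oplus v_i$ creates a bit of dependency, and revealing $u_i$ afterwards removes it. To ``reveal'' bits at level $j$, we choose their values by a search that fits into space $s_j$ and avoids everything compressible at the lower levels. This greedy choice is in the spirit of the realization of structure functions in~\cite{VV}.

Dependency created in this way need not hurt the extractor. To force a loss we restrict the colour of the cell, as in Zimand's argument with the most popular prefix~\cite{zimand10}. The dependency that this creates may be impossible to remove while the level is live. This is why only the minimum $d_j$ can be spent on it. The two mechanisms are combined in a structure that we call a frame. Every table contains frames (Sect.~\ref{frames}), and a suitable frame contains the required pair (Sects.~\ref{following} and~\ref{lowerproof}).

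For the upper bound, consider the cells whose colour lies in a small palette. A balanced table makes this set sparse in all large rectangles. In small rectangles this is impossible, because the palette may contain all their colours. We show that in a random table such exceptions must be paid for cell by cell: after deleting $O(n)$ cells per colour of the palette, the set is sparse even in very small rectangles (Sect.~\ref{clusters}). A deleted cell is hardly more complex than its colour. A remaining cell is dependent at every live level (Sect.~\ref{upperproof}).

\subsection{Frames in an arbitrary table}\label{frames}
Fix a table $f$ computable in space $s$. We consider quadruples $(u,v,p,p')$ with $|u|=k$, $|v|=k'$ and $|p|=|p'|=D$. A \emph{frame} with parameters $(k,k',D,\tau)$ consists of
\begin{itemize}
\item injections $\alpha,\beta$ that give each quadruple a cell $(x,y)=(\alpha(u,p),\beta(v,p'))$;
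\item a function that gives each quadruple a \emph{tag} $\lambda\in\{0,1\}^\tau$;
\item a set $G$ of at least $2^{k+k'+D+\tau}/(11(n+1)^2)$ quadruples.
\end{itemize}
Two distinct quadruples are \emph{rivals} if they have the same $u$, $v$ and tag, and agree in $p$ or in $p'$. We require that every element of $G$ has fewer than $8$ rivals in $G$. We also require that $\alpha$, $\beta$, the tag and membership in $G$ are computable in space $O(s)$ from $O(\log n)$ bits of parameters.

In the next two lemmas a good frame is shown to exist among those given by $O(n)$ random bits. The first good choice of these bits is found by counting in space $O(s)$, which ensures the last requirement.

\begin{lemma}\label{frameA}
Let $D\le m$ and $k+D,k'+D\le n$. There is a frame with $\tau=D$ such that, for every quadruple in $G$ and every $d\le D$, the colour of its cell $(x,y)$ lies in a list of at most $16(n+1)2^{m-d}$ colours. The list can be enumerated in space $O(s)$ from $x$, the parameters and the first $d$ bits of the tag.
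\end{lemma}
\begin{proof}
Let $\alpha$ be concatenation padded with zeros. Let $\beta$ be a random affine bijection onto the set $Y$ of the first $2^{k'+D}$ strings of length $n$. For each $x$, sort $Y$ by the value of $f(x,\cdot)$, breaking ties lexicographically. For $d\le D$, cut the sorted sequence into $2^d$ equal consecutive \emph{$d$-blocks}. The tag is the $D$-bit number of the $D$-block containing $y$, xored with $\varphi(p)$, where $\varphi$ is a pairwise independent hash function independent of $\beta$. Then $x$ and the first $d$ bits of the tag determine the $d$-block of $y$.

Fix a quadruple. Another value of $p'$ gives the same tag with probability at most $2^{-D}$ over $\beta$. Another value of $p$ does so with probability $2^{-D}$ over $\varphi$. So the expected number of rivals is below $2$, and with probability at least $3/4$ there are fewer than $8$.

For fixed $x$ and $d$, the numbers of colours in the $d$-blocks sum to at most $2^m+2^d\le2^{m+1}$. Call a $d$-block \emph{rich} if it has more than $16(n+1)2^{m-d}$ colours. At most a fraction $1/(8(n+1))$ of the $d$-blocks are rich. Hence at most $1/8$ of all quadruples lie in a rich block for some $d$.

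Let $G$ consist of the quadruples that have fewer than $8$ rivals and lie in no rich block. On average it contains at least $5/8$ of all quadruples. \qed
\end{proof}

\begin{lemma}\label{frameB}
For every $d\le m$ one can compute in space $O(s)$ a string $\pi\in\{0,1\}^d$ and a number $D\le d$ with the following property. For all $k,k'\le n-2d-3\log n$ there is a frame with $\tau=0$ in which the colours of all cells of $G$ begin with $\pi$.
\end{lemma}
\begin{proof}
Let $\pi$ be the most popular prefix, and let $\Gamma$ be the bipartite graph of cells having this prefix, so $|\Gamma|\ge2^{2n-d}$. On each side, divide the non-isolated vertices into $n+1$ classes according to the interval $[2^i,2^{i+1})$ that contains the degree. Some two classes $X,Y$ span a subgraph $\Gamma'$ with at least $|\Gamma|/(n+1)^2$ edges. Degrees in $X$ are at most $2|\Gamma|/|X|$, and similarly in $Y$.

Add vertices, without adding edges to $\Gamma'$, to round $|X|$ and $|Y|$ up to powers of two. Put $\eta=|\Gamma'|/(|X||Y|)$ and $\Lambda=4(n+1)^2$. In $\Gamma'$ every vertex is now adjacent to at most a fraction $\Lambda\eta$ of the opposite side. Also
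\[
\Lambda\eta\ge2^{-d},\qquad |X|,|Y|\ge2^{n-d}/(n+1)^2.
\]
Let $D$ be the largest nonnegative integer with $2^D\Lambda\eta\le1$, or $0$ if there is none. Then $D\le d$ and $2^D\eta>1/(2\Lambda)$. Since $2^{k+D}\le|X|$ and $2^{k'+D}\le|Y|$, we may take for $\alpha,\beta$ restrictions of independent random affine bijections onto $X$ and $Y$.

Call a quadruple \emph{active} if its cell lies in $\Gamma'$. This has probability $\eta$. Given the cell of an active quadruple, each of its $2(2^D-1)$ rivals is active with probability at most $\Lambda\eta$. So the expected number of active rivals is at most $2$. Let $G$ consist of the active quadruples with fewer than $8$ active rivals. Its expected size is at least
\[
\tfrac34\,\eta\,2^{k+k'+2D}\ge\frac{3}{8\Lambda}\,2^{k+k'+D}\ge\frac{2^{k+k'+D}}{11(n+1)^2},
\]
as required. \qed
\end{proof}

\subsection{Following a trajectory}\label{following}
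We use frames in two cases, which correspond to the two parts of Theorem~\ref{lower}.
\begin{itemize}
\item[(A)] $D=\tau=d_\rho$, and $e_j=D-d_j$ at live levels. If $\rho=0$, then $D=\tau=0$.
\item[(B)] $D\le d_1$, $\tau=0$, and $e_j=0$ at live levels.
\end{itemize}
In both cases $e_j=0$ at dead levels, and
\[
g_j=\min\bigl(\{D\}\cup\{c_i\mid\rho<i\le j\}\bigr),\qquad k=a_1+c_1-g_1,\qquad k'=b_1+c_1-g_1.
\]
The sequences $e_j$ and $g_j$ do not increase. They will count the bits of $\lambda$ and of $p$ that are still hidden at level $j$. The rest of the profile is carried by $u$ and $v$, which is possible by the next lemma.

\begin{lemma}\label{rest}
The triples $(a_j-e_j,\;b_j-e_j,\;c_j+e_j-g_j)$ form a trajectory.
\end{lemma}
\begin{proof}
At a live level the third entry is $c_j-d_j$ in case (A) and $c_j-D$ in case (B). At a dead level it is $c_j-g_j$. All of these are nonnegative.

The value $e_j$ can drop only in case (A), between two live levels with $d_j<d_{j+1}$. Then $d_j=c_j$, so
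\[
a_{j+1}+d_{j+1}\le a_{j+1}+c_{j+1}\le a_j+c_j=a_j+d_j.
\]
Thus $a_j-e_j$ does not increase. It is nonnegative because $e_r=0$.

The first and third entries sum to $a_j+c_j-g_j$. If $g_{j+1}=g_j$, this sum does not increase. If $g_{j+1}<g_j$, then $g_{j+1}=c_{j+1}$ and $j\ge\rho$, whence $c_j\ge g_j$. The new sum is then $a_{j+1}\le a_j\le a_j+c_j-g_j$. The same arguments apply to $b_j$. \qed
\end{proof}

\begin{lemma}\label{follow}
For large enough $\nu$, every frame with the above parameters has a quadruple in $G$ whose cell follows the trajectory. Moreover, the five upper bounds of level $j$ hold already in space $O(s_{j-1})$, and in that space the first $\tau-e_j$ bits of the tag have complexity $O(\log n)$. The constant in $O(s_{j-1})$ does not depend on $j$ or $\nu$.
\end{lemma}
\begin{proof}
The definition of a frame is symmetric, so we may assume that $a_j=0$ at all dead levels. Let $\Omega$ be the set of strings $\omega=(u,v,p,\lambda)$ that come from quadruples in $G$. Each comes from at most $8$ quadruples, and we associate it with the first of them. So $\Omega$ has density at least $n^{-3}$ in $V_0=\mathbb F_2^{k+k'+D+\tau}$.

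\emph{Linear forms.} We declare some linear forms in $\omega$ \emph{revealed} at each level. Every bit of $u$ and $v$ is free, revealed, or linked to one bit of the other string. For a linked pair only the sum is revealed. Initially all bits are free. At level $j$ we want the numbers of free bits of $u$, free bits of $v$, and linked pairs to be the $j$-th triple of Lemma~\ref{rest}.

To pass from a triple $(a,b,c)$ to the next triple $(a',b',c')$, link $c'-c$ pairs of free bits if $c'>c$, and otherwise reveal $c-c'$ linked pairs. By the definition of a trajectory, at least $a'$ and $b'$ free bits remain. Reveal the surplus. The same step leads from $(k,k',0)$ to level~1.

At level $j$ we also reveal the first $\tau-e_j$ bits of $\lambda$ and the first $D-g_j$ bits of $p$. Prescribing the values of all forms revealed up to level $j$ gives an affine subspace of dimension $h_j$, which we call a \emph{$j$-flat}. Every $(j-1)$-flat is partitioned into $j$-flats.

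\emph{Choice of $\omega$.} Let $K_1$ be a large constant, independent of $\nu$. Put $t_j=K_1\lceil\mu\rceil\nu^j\bar s$ for $j<r$, and $t_r=\infty$. The set
\[
B_j=\{\omega\mid\KS^{t_j}(\omega)<h_j-5\log n\}
\]
has at most $2n^{-5}2^{h_j}$ elements. For $j=1,\dots,r$, let $V_j$ be the first $j$-flat inside $V_{j-1}$ in which $\Omega\setminus(B_1\cup\dots\cup B_{j-1})$ has the greatest density. By averaging and induction, this density is at least $n^{-3}-2(j-1)n^{-5}$. Since $r=O(n)$, some $\omega\in\Omega\cap V_r$ lies in none of $B_1,\dots,B_r$. Take its quadruple and its cell $(x,y)$.

The choice of $V_j$ involves only $B_1,\dots,B_{j-1}$. Membership in these sets is tested one set at a time, reusing space. Hence $V_j$ is computable from $O(\log n)$ bits in space $O(s_{j-1})$. This proves the claim about the tag.

\emph{Upper bounds.} Given $V_j$, the following descriptions work in space $O(s)$.
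\begin{itemize}
\item $\omega$, and so $(x,y)$, takes $h_j$ bits.
\item $u$ takes $a_j+c_j-g_j$ bits and $p$ takes $g_j$ bits. So $x$ takes $a_j+c_j$ bits.
\item At a live level, $v$ takes $b_j+c_j-D$ bits and $p'$ takes $D$ bits. At a dead level, $h_j=b_j+c_j$. In both cases $y$ takes $b_j+c_j$ bits.
\item Given $x$, we know $u$ and $p$. Then $v$ takes $b_j-e_j$ bits and $\lambda$ takes $e_j$ bits. So $y$ takes $b_j$ bits.
\item Given $y$, we know $v$ and $p'$. Then $u$ takes $a_j-e_j$ bits and $\lambda$ takes $e_j$ bits, after which at most $8$ values of $p$ are possible in $G$. So $x$ takes $a_j+3$ bits.
\end{itemize}
For large $\nu$ all these computations, including that of $V_j$, fit into space $s_j$.

\emph{Lower bounds.} The cell determines $\omega$ in space $O(s)$. Take a program for $x$ that works in space $\mu s_j$, and append the above description of $y$ given $x$. This describes $\omega$ in space $t_j$, if $K_1$ is large. Since $\omega\notin B_j$,
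\[
h_j-5\log n\le\KS^{\mu s_j}(x)+b_j+O(\log n).
\]
In the same way, a program for $y$ given $x$ is completed by the above description of $x$. The bounds for $y$ and for $x$ given $y$ are symmetric, and a program for the pair needs no completion. For $j=r$ the argument applies to programs with no space restriction. \qed
\end{proof}

\subsection{Completion of the lower bound}\label{lowerproof}
For Theorem~\ref{lower}(a), take case (A). Here $D\le m$ and $g_1=D$, so $k+D=a_1+c_1\le n$ and $k'+D=b_1+c_1\le n$. Apply Lemma~\ref{follow} to the frame of Lemma~\ref{frameA}. At a live level $j$, the first $\tau-e_j=d_j$ bits of the tag have complexity $O(\log n)$. Given $x$, the colour is therefore specified by its position in a list of $O(n2^{m-d_j})$ colours. At any level it can also be specified by describing $y$ given $x$, or $x$ given $y$, and evaluating $f$. These descriptions work in space $O(s_{j-1})$, which is at most $s_j$ for large $\nu$. This gives both assertions, since $\min\{a_j,b_j\}=0$ at dead levels.

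For Theorem~\ref{lower}(b), take $D$ from Lemma~\ref{frameB} with $d=d_1$, and use case (B). The lemma supplies a frame, because $k\le a_1+c_1$ and $k'\le b_1+c_1$. The colour of the cell given by Lemma~\ref{follow} is specified by its last $m-d_1$ bits, or by a description of the pair. This finishes the proof. \qed

\begin{remark}
The same frames show that Theorem~\ref{upper}(a) is optimal. Let $f$ and a trajectory with two levels be computable. Choose $\omega\in\Omega\cap V_1$ with $\KS(\omega)\ge h_1-5\log n$, and let $z$ be the $h_1-h_2$ bits that select its $2$-flat inside $V_1$. Then $\KS(\omega\mid z)\ge h_2-O(\log n)$. The estimates above show that the pair has the first profile for plain complexity and the second profile given $z$. The bounds of Theorem~\ref{lower} for $j=1$ hold as well, under the same assumptions.
\end{remark}

\subsection{A table with few clusters}\label{clusters}
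The \emph{label} of a cell $(x,y)$ is defined in one of three ways: it is always empty, always $x$, or always $y$. Let $q,d\ge0$ be integers with $q+d+4\le m$, and give each label $w$ a palette $Q_w$ of at most $2^q$ colours. Let $E$ be the set of cells whose colour belongs to the palette of their label. Palettes that vary with the row or column come from Zimand's rainbow balanced tables~\cite{zimand10}.

\begin{lemma}\label{table}
There is a table $F$ such that, for every choice of the labelling, $q$, $d$ and the palettes, $E$ can be partitioned into two sets $E'$ and $E''$ as follows:
\begin{enumerate}
\item $E'$ has fewer than $6n2^q$ cells with any given label;
\item $E''$ occupies at most a fraction $n2^{-d}$ of any rectangle with both sides at least $4n2^d$.
\end{enumerate}
The table, and the partition for given palettes, are computable in space $2^{O(n)}$.
\end{lemma}
\begin{proof}
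Put $L=4n2^d$ and $W=2^{-d}L^2=4nL$. A \emph{cluster} is a set of $W$ cells contained in an $L\times L$ rectangle. The number of clusters is at most
\[
2^{2nL}\binom{L^2}{W}\le2^{W/2}(\mathrm e\,2^d)^W\le2^{(d+2)W}.
\]
We first find a table with the following property, for all choices in the statement:
\begin{quote}
$(*)$ For every nonempty set $X$ of labels, any family of disjoint clusters made of cells of $E$ with labels in $X$ covers fewer than $3n2^q|X|$ cells.
\end{quote}
Colour the cells independently and uniformly. We may assume that all palettes have exactly $2^q$ colours. Fix the labelling, $q$, $d$, the size $l$ of $X$, and the number $t\ge3n2^ql$ of covered cells. There are at most $2^{(n+m2^q)l}\le2^t$ choices for $X$ and its palettes, and at most $2^{(d+2)t}$ families. The cells of a given family all fall into $E$ with probability $2^{(q-m)t}\le2^{-(d+4)t}$. So a violation with these parameters has probability at most $2^{-t}$. The sum over all parameters is $O(n^22^{-3n})<1$. Let $F$ be the first table satisfying $(*)$.

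Now we construct the partition. Let $X_0$ be the set of all labels. While $X_i$ is nonempty, choose greedily a maximal family of disjoint clusters among all cells of $E$ with labels in $X_i$. Let $X_{i+1}$ consist of the labels that have at least $6n2^q$ covered cells. For each label in $X_i\setminus X_{i+1}$, put its covered cells into $E'$ and its other cells of $E$ into $E''$. Labels in $X_{i+1}$ start afresh in the next round.

By $(*)$ we have $|X_{i+1}|<|X_i|/2$, so there are at most $n$ rounds. The first property holds by construction. By maximality, the cells put into $E''$ in one round contain no cluster. Thus they have density below $2^{-d}$ in every $L\times L$ rectangle, and by averaging in every larger one. Summing over the rounds gives the second property.

All the objects searched through have descriptions of length $2^{O(n)}$. \qed
\end{proof}

\subsection{Completion of the upper bound}\label{upperproof}
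We prove Theorem~\ref{upper} for the table of Lemma~\ref{table}. Choose the labelling under which $w$ is the label of $(x,y)$. Below, $K_0$ is a large constant and $K\ge K_0+2$ is large enough for the space bound in the lemma.

We start with part (b). Put
\[
q=\KS^s(F(x,y)\mid w)+1,\qquad d=\delta+\lceil K_0\log n\rceil.
\]
If $q+d+4>m$, the claim holds. Otherwise give each label $w'$ the palette of colours whose $\KS^{\bar s}$-complexity given $w'$ is below $q$. Then $(x,y)\in E$, and the partition of $E$ is computable in space $O(s)$ from $O(\log n)$ bits.

Suppose that $(x,y)\in E''$. Let $l_1=\KS^S(x)$ and $l_2=\KS^S(y)$. The cell lies in the rectangle
\begin{equation}\label{rect}
\{x'\mid\KS^{\bar S}(x')\le l_1\}\times\{y'\mid\KS^{\bar S}(y')\le l_2\}.
\end{equation}
For the purpose of counting, extend its sides to the sizes $\min\{2^{l_i+1},2^n\}$. These are at least $4n2^d$, since $\delta+K\log n\le l_i\le n+O(1)$. So the rectangle contains at most $n2^{l_1+l_2+2-d}$ cells of $E''$. They can be enumerated in space $O(S)$, and for large $\mu$ we get
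\[
\KS^{\mu S}(x,y)\le l_1+l_2-d+O(\log n).
\]
The constant in the last term does not depend on $K_0$. For large $K_0$ this contradicts~(\ref{indep}).

Hence $(x,y)\in E'$. Its number among the cells of $E'$ with label $w$ shows that $\KS^{\mu s}(x,y\mid w)\le q+O(\log n)$. This proves (b).

In part (a) the palettes are only enumerable, so we cannot compute the partition. We use it only for counting, by the method of similar tuples from~\cite{HRSV}. Put
\[
q=\KS(F(x,y)\mid w)+1,\qquad d=\delta+\lceil K_0\ell\rceil,
\]
and again assume $q+d+4\le m$. Define the palettes as before, with plain complexity. Put
\[
l_0=\KS(z),\quad l_1=\KS(x\mid z),\quad l_2=\KS(y\mid z),\quad l_3=\KS(w),\quad l_4=\KS(z\mid x,y).
\]
Let $\mathcal T$ be the set of triples $(x',y',z')$ such that $(x',y')\in E$ and the five corresponding complexities are at most $l_0,\dots,l_4$. Here the label of $(x',y')$ plays the role of $w$. This set contains $(x,y,z)$ and is enumerable from $O(\ell)$ bits. Therefore $\KS(x,y,z)\le\log|\mathcal T|+O(\ell)$.

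To count the triples whose cell lies in $E''$, choose $z'$ first and use the rectangle bound as above. To count those whose cell lies in $E'$, choose the label, then the cell, and then $z'$. This gives
\[
|\mathcal T|\le O(n)\bigl(2^{l_0+l_1+l_2-d}+2^{l_3+q+l_4}\bigr).
\]
By symmetry of information and the hypothesis,
\[
\KS(x,y,z)\ge l_0+l_1+l_2-\delta-O(\ell).
\]
For large $K_0$ the first summand therefore cannot be the greater one. So $\KS(x,y,z)\le l_3+q+l_4+O(\ell)$. On the other hand, $w$ is a function of the pair, and symmetry of information gives
\[
\KS(x,y,z)\ge l_3+\KS(x,y\mid w)+l_4-O(\ell).
\]
Thus $q\ge\KS(x,y\mid w)-O(\ell)$, which proves (a). \qed

\subsection{Extraction in polynomial time}
We prove Theorem~\ref{polytime}. Let $\eps=2^{-\Delta}n^{-K_0-1}$ for a large constant $K_0$. Take the seeded $(m,\eps)$-extractor $\Ext$ from Theorem~\ref{explicit}. Take also a strong two-source $(k,\eps)$-extractor $T$ whose output has the length of the seed. For the first choice of parameters, the seed has length $O(\log^4n)$, and $T$ comes from item~2 after padding the inputs to a sufficiently large polynomial length. For the second choice, the seed has length $o(n)$, and $T$ comes from item~3. Put
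\[
f(x,y)=\Ext(x,T(x,y)).
\]
This composition is standard (see~\cite{li15}). We analyse its two components at different space bounds.

Let $d=\delta+\lceil K_0\log n\rceil$, so $\eps\le2^{-d}$. Let $Q$ be the palette of colours with $\KS^{\bar s}$-complexity below $m-d$. Call $x'$ \emph{bad} if $\Ext(x',U)\in Q$ with probability greater than $2^{-d}+\eps$. By the extractor property there are fewer than $2^m$ bad strings. They can be enumerated in space $O(s)$. So $x$ is not bad, provided $K$ and $\mu$ are large.

Consider the rectangle~(\ref{rect}), extended as before; its sides are at least $2^k$. Since $T$ is strong, the cells $(x',y')$ with $x'$ not bad and $f(x',y')\in Q$ form at most a fraction $2^{-d}+2\eps\le3\cdot2^{-d}$ of it. If $(x,y)$ were one of them, we would have $\KS^{\mu S}(x,y)\le l_1+l_2-d+O(\log n)$, contradicting~(\ref{indep}) for large $K_0$. Hence $f(x,y)\notin Q$, and $\KS^s(f(x,y))\ge m-d$. \qed

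\begin{remark}
This function shows that Theorem~\ref{lower}(b), unlike part (a), cannot be extended to all levels. Take the first choice of parameters, $m=n/4$, and a pair following the trajectory $(n/2,n/2,0)$, $(0,0,n/2)$ with large $\mu$ and $\nu$. At level~1 the output has complexity $m-O(\log n)$, and it is determined by $x$ and a seed of length $\polylog n$. By~(\ref{chain}), $\KS^{s_2}(x\mid f(x,y))\le n/2-m+\polylog n$. Since $x$ still has complexity $n/2$ at level~2, we get $\KS^{s_2}(f(x,y))\ge m-\polylog n$, although that level is dead.
\end{remark}

\end{document}
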